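\documentclass[11pt]{article}

\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend]{algorithmic}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ch}{\widehat{C}}
\newcommand{\Pt}{\widetilde{P}}
\newcommand{\Qt}{\widetilde{Q}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\Ones}{\mathbf{J}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Deterministic approximation of nonnegative matrix products\\ in almost quadratic time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sampling algorithm of Cohen and Lewis approximates the product of two nonnegative $n\times n$ matrices to relative error $\varepsilon$ in time $\Ot(n^2/\varepsilon^2)$. Kutzkov gave a deterministic algorithm for nonnegative products, but it is fast only when a few entries carry most of the weight.

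We show that neither randomness nor skew is needed. For arbitrary nonnegative $A$ and $B$, a deterministic algorithm running in time $n^{2+o(1)}/\varepsilon^2$ approximates $AB$ to relative error $\varepsilon$ in the entrywise 1-norm, the Frobenius norm and the spectral norm simultaneously. The exponent 2 is optimal, and fast matrix multiplication is not used. The algorithm repeatedly discards half of the outer products. It chooses the half with the help of a sketch built from expanders and quantum-proof randomness extractors. As applications, we deterministically approximate the number of 4-cycles of a graph in almost quadratic time and its global clustering coefficient in almost linear time.

A second, elementary algorithm bounds the error in every entry. For nonnegative matrices with polynomially bounded weights it deterministically matches the running time and the error guarantee of Pagh's randomized compressed matrix multiplication, up to polylogarithmic factors in the time.
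\end{abstract}

\section{Introduction}

It is not known whether two $n\times n$ matrices can be multiplied in time $n^{2+o(1)}$. The line of work started by Strassen~\cite{strassen} has brought the exponent below $2.3714$~\cite{alman}, and a recent preprint gives the bound $9/4$ over the complex numbers~\cite{openai}. Faster deterministic algorithms exist when the product has few nonzero entries~\cite{abfk,graia}. For general products, running times close to quadratic have been reached only by giving up exactness.

\paragraph{Approximate matrix multiplication.}
Let $A$ and $B$ be nonnegative and let $C=AB$. Cohen and Lewis~\cite{cohen_lewis} estimate $C$ by sampling the terms $A_{ik}B_{kj}$ in proportion to their weight. With $O(n^2/\varepsilon^2)$ samples the expected error is at most $\varepsilon$ times the norm of $C$, both in the entrywise 1-norm $\|\cdot\|_{E1}$ and in the Frobenius norm. The later algorithms of Drineas, Kannan and Mahoney~\cite{dkm} and of Sarl\'os~\cite{sarlos} allow negative entries. Their error is proportional to $\|A\|_F\|B\|_F$, which can exceed $\|C\|_F$ by a polynomial factor even for nonnegative input. Pagh~\cite{pagh} sketches the product itself and estimates every entry within $\|C\|_F/\sqrt b$ in time $\Ot(n^2+nb)$. All these algorithms are randomized.

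Kutzkov~\cite{kutzkov} studied how much of this can be done deterministically. For nonnegative input he estimates every entry within $\|C\|_{E1}/b$ in time $\Ot(n^2+nb)$. This competes with randomized methods when the product is strongly skewed. When the weight is spread over all entries, however, a constant relative error requires $b=\Omega(n^2)$ and hence cubic time. Kutzkov also points out that Pagh's guarantee is better than his when the skew is light. We close both gaps.

\paragraph{Our contribution.}
\begin{itemize}
\item A deterministic algorithm that, for any nonnegative $A$ and $B$, returns in time $n^{2+o(1)}/\varepsilon^2$ a matrix $\Ch$ with
\[
\|C-\Ch\|_{E1}\le\varepsilon\|C\|_{E1}\qquad\text{and}\qquad\|C-\Ch\|_F\le\varepsilon\|C\|\le\varepsilon\|C\|_F,
\]
where $\|C\|$ is the spectral norm. For constant $\varepsilon<1$ this is within a factor $n^{o(1)}$ of the time needed to write the output. For every $\varepsilon$ it is within the same factor of the bound for random sampling. We know of no earlier deterministic algorithm with either guarantee in almost quadratic time. Theorem~\ref{thm:main} gives a full tradeoff between time and error, which also takes advantage of sparse input.

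\item A deterministic algorithm that estimates \emph{every} entry of a nonnegative product within $\|C\|_F/\sqrt b$ in time $\Ot(n^2+nb)$, for polynomially bounded weights (Theorem~\ref{thm:entries}). As in~\cite{pagh}, the $b$ heaviest entries may be left out of the norm. The Frobenius norm may also be replaced by the spectral norm.
\end{itemize}

Unlike the algorithms in~\cite{kutzkov,pagh}, ours are not streaming algorithms. The factor $n^{o(1)}$ is $2^{O((\log\log n)^3)}$, and we do not claim that the first algorithm is practical. Both algorithms are classical. A theorem from quantum information enters only as a statement about positive semidefinite matrices.

\section{Preliminaries}

\subsection{Definitions}

\paragraph{Linear algebra.}
We write $M_{i,*}$ and $M_{*,j}$ for a row and a column of $M$, and $\|M\|_{E1}=\sum_{i,j}|M_{ij}|$. The spectral, Frobenius and nuclear norms are $\|M\|$, $\|M\|_F$ and $\|M\|_*$. Following~\cite{kutzkov}, $\|M\|_{E^b2}$ is the Frobenius norm of $M$ after its $b$ entries of largest absolute value are set to zero. The entrywise product is $M\circ M'$, and $\langle M,M'\rangle=\sum_{i,j}M_{ij}M'_{ij}$. The identity and the all-ones matrix are $\Id$ and $\Ones$. We often use the standard inequalities
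\[
|\langle M,M'\rangle|\le\|M\|_*\|M'\|,\qquad \|PQ\|_*\le\|P\|_F\|Q\|_F,\qquad\|PQ\|_F\le\|P\|_F\|Q\|.
\]

\paragraph{Model of computation.}
Arithmetic operations and comparisons on real numbers have unit cost. Matrices are stored as lists of nonzero entries, and $N$ is the total number of nonzero entries of $A$ and $B$. By padding, $n=2^\ell$ with $\ell\ge2$. The notation $\Ot$ hides a factor $\ell^{O(1)}$, and $O^*$ hides a factor $2^{O(\log^3\ell)}=n^{o(1)}$. Logarithms are to base 2. For a power of two $s$, $G_s$ is the group $\F_2^{\log s}$ with $s$ elements.

\paragraph{Outer products.}
We view $C$ as the sum of the outer products $R_k=A_{*,k}B_{k,*}$. The supports of $A_{*,k}$ and $B_{k,*}$ are $X_k$ and $Y_k$, so $R_k$ is supported on the rectangle $X_k\times Y_k$.

\subsection{Expanders and extractors}

We rely on two published constructions. The first is due to Alon, Goldreich, H\aa stad and Peralta.

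\begin{fact}[\cite{aghp}]\label{fact:bias}
For integers $h,w\ge1$ one can compute, in time $4^w(h+w)^{O(1)}$, a list of $4^w$ elements of $\F_2^h$ on which every nontrivial character has average at most $h/2^w$ in absolute value.
\end{fact}

\begin{lemma}\label{lem:expander}
Let $2\le t\le s\le n$ be powers of two. In time $\Ot(s/t)$ one can compute a list $\Gamma$ of $s/t$ elements of $G_s$ with the following property. Let $H_{s,t}(u,v)$ be $t$ times the number of occurrences of $u+v$ in $\Gamma$. Then all row and column sums of $H_{s,t}$ equal $s$, and
\[
\|H_{s,t}-\Ones\|\le\ell\sqrt{2st},\qquad\|H_{s,t}\|_F^2\le3\ell^2s^2t .
\]
\end{lemma}
\begin{proof}
Write $s/t$ as $4^w$ or $2\cdot4^w$, and take the list of Fact~\ref{fact:bias} once or twice accordingly. If $w=0$, take any list. A nontrivial character $\chi$ then satisfies $|\sum_{\gamma\in\Gamma}\chi(\gamma)|\le(s/t)\ell/2^w\le\ell\sqrt{2s/t}$. The characters form an orthogonal eigenbasis of $H_{s,t}$ with eigenvalues $t\sum_{\gamma\in\Gamma}\chi(\gamma)$. This gives the first bound, and also $\|H_{s,t}\|_F^2\le s^2+s\cdot2\ell^2st$.
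\end{proof}

The second construction is Trevisan's extractor~\cite{trevisan}, which De, Portmann, Vidick and Renner proved secure against quantum side information. The following is a weakened form of their Corollary~5.4, with their Definitions~2.1 and~3.2 written out for matrices. There is one map for each seed.

\begin{fact}[\cite{dpvr}]\label{fact:ext}
There is a constant $c_0\ge1$ such that for every power of two $s\in[2,n]$ and every $\delta\in(0,1/2]$ there is a family of at most $2^{c_0\log^3(\ell/\delta)}$ maps $f:[n]\to G_s$, each computable from its index in time $(\ell/\delta)^{O(1)}$, with the following property. Let $z\ge1$, and let $\rho_i$, $i\in[n]$, be positive semidefinite $z\times z$ matrices with
\[
\sum_i\tr\rho_i=1\qquad\text{and}\qquad\rho_i\preceq\frac{(\delta/\ell)^{c_0}}{s}\cdot\frac{\Id}{z}\quad\text{for all }i.
\]
Then, on average over $f$ in the family,
\[
\sum_{u\in G_s}\Big\|\sum_{i:f(i)=u}\rho_i-\frac1s\sum_i\rho_i\Big\|_*\le\delta .
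\]
\end{fact}

Throughout the paper we fix
\[
\eta=\tfrac14(\ell+2)^{-3},\qquad\Lambda=\eta^{-2}(\ell/\eta^2)^{c_0}=\ell^{O(1)},
\]
and let $\mathcal F_s$ be the family of Fact~\ref{fact:ext} for $\delta=\eta^2$. It has $O^*(1)$ members. The next lemma says that one of them cuts any given matrix with short rows into blocks of small spectral norm, after a small perturbation. For a related correspondence between quantum-proof extractors and matrix samplers, see Cheng and Wu~\cite{cheng_wu}.

\begin{lemma}\label{lem:paving}
Let $P\in\R^{n\times z}$ satisfy $\|P\|\le1$ and $\|P_{i,*}\|_2^2\le1/(\Lambda s)$ for all $i$. Then there are $f\in\mathcal F_s$ and $\Pt\in\R^{n\times z}$ such that
\begin{enumerate}
\item $\|P-\Pt\|_F\le\eta\sqrt z$, and every zero row of $P$ is a zero row of $\Pt$;
\item $\|\Pt_u\|\le s^{-1/2}$ for all $u\in G_s$, where $\Pt_u$ consists of the rows $i$ with $f(i)=u$. In particular $\|\Pt\|\le1$.
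\end{enumerate}
\end{lemma}
\begin{proof}
If $\|P\|_F^2\le\eta^2z$, take $\Pt=0$. Otherwise the matrices $\rho_i=P_{i,*}^TP_{i,*}/\|P\|_F^2$ satisfy $\rho_i\preceq\Id/(\Lambda s\eta^2z)$, which is the hypothesis of Fact~\ref{fact:ext}. So for some $f\in\mathcal F_s$,
\[
\sum_u\|P_u^TP_u-P^TP/s\|_*\le\eta^2\|P\|_F^2\le\eta^2z .
\]
Obtain $\Pt_u$ from $P_u$ by lowering every singular value $\lambda>s^{-1/2}$ to $s^{-1/2}$. This is a multiplication from the right, so zero rows stay zero. Let $\Pi$ project onto the corresponding right singular vectors. Summing over the lowered singular values and using $P^TP\preceq\Id$, we get
\[
\|P_u-\Pt_u\|_F^2=\sum(\lambda-s^{-1/2})^2\le\sum(\lambda^2-1/s)\le\tr\big(\Pi(P_u^TP_u-P^TP/s)\big)\le\|P_u^TP_u-P^TP/s\|_* .
\]
Summing over $u$ gives the first claim. Finally, $\|\Pt\|^2\le\sum_u\|\Pt_u\|^2\le1$.
\end{proof}

\section{An algorithm for all nonnegative matrix products}

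We first treat products whose outer products are all bounded in the same way. A sum $\sum_{k\in K}R_k$ is an \emph{$(m,x,y,d,e)$-product} if
\begin{itemize}
\item $|K|\le m$, and all entries of $A$ and $B$ lie in $[0,1]$;
\item $|X_k|\le x$ and $|Y_k|\le y$ for $k\in K$, where $x,y\le n$ are powers of two;
\item every row index lies in at most $d$ of the sets $X_k$, and every column index lies in at most $e$ of the sets $Y_k$.
\end{itemize}
Transposition exchanges $x$ with $y$ and $d$ with $e$, so we assume $x\ge y$.

\subsection{Intuition and key lemma}

We want to keep only a $1/t$ fraction of the outer products. We do this by repeated halving, as in the discrepancy method~\cite{chazelle}. One halving step needs signs $\sigma_k\in\{-1,1\}$ for which
\[
M=\sum_{k\in K}\sigma_kR_k
\]
has small Frobenius norm. Good signs can be chosen greedily, but only by looking at all entries of all $R_k$, which is the cost we are trying to avoid. We therefore choose the signs for \emph{sketches} that contain about a $1/t$ fraction of these entries. The difficulty is that the signs depend on the sketches. We must prove that a small sketch forces a small $M$ for \emph{every} choice of signs.

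Consider doubly stochastic matrices with $x$ and $y$ equal nonzero weights in each row and column. We take $t=xy/n$ and aim at constant Frobenius error. One sketch replaces each rectangle $X_k\times Y_k$ by an expander, as in the derandomized square of Rozenman and Vadhan~\cite{rozenman_vadhan}. Its spectral error is about $\sqrt{x/n}$, so it controls only the top $n/x$ singular directions of $M$.

To control the top $z$ directions for larger $z$, we split the rows and the columns into about $s=n/z$ classes by Lemma~\ref{lem:paving}, and look at the blocks of $M$ along an expander on the classes. We can evaluate this second sketch on an outer product quickly when $s\le x$, that is, when $z\ge n/x$. Thus each sketch covers exactly the range that the other misses.

Combining extractors with expanders to go past eigenvalue bounds is an idea of Wigderson and Zuckerman~\cite{wz}. Bounding a matrix through its entries on an expander and a factorization norm is the approach of Heiman, Schechtman and Shraibman to matrix completion~\cite{hss}.

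Fix an $(m,x,y,d,e)$-product and a power of two $t$ with $2\le t\le y$, called the \emph{rate}.

\paragraph{The local sketch.}
For $k\in K$, label the elements of $X_k$ by elements of $G_y$, using each label at most $x/y$ times. Label the elements of $Y_k$ by distinct elements of $G_y$. Obtain $L_k$ from $R_k$ by multiplying each entry with row label $u$ and column label $v$ by $H_{y,t}(u,v)$. Then $L_k$ has at most $xy/t$ nonzero entries. The matrix $L_k-R_k$ arises from $x/y$ stacked copies of $H_{y,t}-\Ones$ by deleting rows and columns and scaling the others by factors in $[0,1]$. The matrix $L_k$ arises in the same way from $H_{y,t}$. By Lemma~\ref{lem:expander},
\begin{equation}\label{eq:local}
\|L_k-R_k\|\le\ell\sqrt{2xt},\qquad\|L_k\|_F^2\le3\ell^2txy .
\end{equation}

\paragraph{The global sketch.}
For every power of two $s$ with $t\le s<x$ and every pair $f,g\in\mathcal F_s$ we use one $n\times n$ \emph{mask}
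\[
W_{ij}=H_{s,t}\big(f(i)+a,\;g(j)\big).
\]
The shift $a\in G_s$ may depend on $s,f,g$. It is arbitrary for now and will be chosen in Lemma~\ref{lem:sketch}. There are $O^*(1)$ masks.

The sketch $\phi_k$ consists of $L_k$ and, for each mask $W$, the entries of $R_k$ in the support of $W$. In the inner product of two sketches, a coordinate of the local part has weight 1, and the coordinate $(W,i,j)$ has weight $W_{ij}$. Thus
\[
\Phi:=\Big\|\sum_{k\in K}\sigma_k\phi_k\Big\|^2=\Big\|\sum_{k\in K}\sigma_kL_k\Big\|_F^2+\sum_W\sum_{i,j}W_{ij}M_{ij}^2 .
\]

\begin{lemma}[Key lemma]\label{lem:key}
Let $\Delta=tm(dy+ex)$. For every choice of shifts and signs,
\[
\|M\|_F\le2(\ell+2)^3\big(\sqrt\Phi+2\ell\sqrt{\Lambda\Delta}\big).
\]
\end{lemma}
\begin{proof}
Put $\Psi=\sqrt\Phi+2\ell\sqrt{\Lambda\Delta}+2\eta\|M\|_F$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the singular values of $M$. Fix $z\in\{1,\dots,n\}$, and let the columns of $U,V\in\R^{n\times z}$ be the top $z$ left and right singular vectors. Then $z\lambda_z\le\langle M,UV^T\rangle$.

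The \emph{level} of a row of $U$ or $V$ is the largest power of two $s\in[t,x]$ such that its squared length is at most $1/(\Lambda s)$. If there is none, the level is $t/2$. There are at most $\ell+2$ levels. A row of level $s<x$ has squared length above $1/(2\Lambda s)$, so each of $U$ and $V$ has at most $2\Lambda sz$ such rows.

Fix two levels $s_1,s_2$, and put $s=\min(s_1,s_2)$. Obtain $P$ from $U$ by setting to zero all rows whose level is not $s_1$. Obtain $Q$ from $V$ and $s_2$ in the same way. Then $\|P\|,\|Q\|\le1$ and $\|P\|_F,\|Q\|_F\le\sqrt z$. We claim that
\begin{equation}\label{eq:claim}
\langle M,PQ^T\rangle\le\sqrt z\,\Psi .
\end{equation}

Let $M'$ agree with $M$ at $(i,j)$ if $U_{i,*}$ has level $s_1$ and $V_{j,*}$ has level $s_2$, and be zero elsewhere. Then $M'=A'\operatorname{diag}(\sigma)B'$, where $A'$ and $B'$ are the corresponding restrictions of $A$ and $B$, with inner indices in $K$. If $s=s_1<x$, then $\|A'\|_F^2\le2\Lambda szd$ and $\|B'\|_F^2\le my$. If $s=s_2<x$, then $\|A'\|_F^2\le mx$ and $\|B'\|_F^2\le2\Lambda sze$. Hence
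\begin{equation}\label{eq:nuclear}
\|M'\|_*\le\sqrt{2\Lambda z\Delta\,s/t}\qquad\text{whenever }s<x.
\end{equation}

\emph{Case 1: $s=t/2$.} By \eqref{eq:nuclear}, $\langle M,PQ^T\rangle=\langle M',PQ^T\rangle\le\|M'\|_*\le\sqrt{\Lambda z\Delta}$, which gives \eqref{eq:claim}.

\emph{Case 2: $t\le s<x$.} All rows of $P$ and $Q$ have squared length at most $1/(\Lambda s)$. Lemma~\ref{lem:paving} gives $f,\Pt$ for $P$ and $g,\Qt$ for $Q$. Let $W$ be the mask for $s,f,g$, let $a$ be its shift, and write $H=H_{s,t}$ and $Z=\Pt\Qt^T$. The matrices $M$ and $M'$ agree on the support of $Z$. Therefore
\begin{equation}\label{eq:split}
\langle M,PQ^T\rangle=\langle M,PQ^T-Z\rangle+\langle M,W\circ Z\rangle-\langle M',(W-\Ones)\circ Z\rangle .
\end{equation}
We have $\|PQ^T-Z\|_F\le\|P-\Pt\|_F\|Q\|+\|\Pt\|\,\|Q-\Qt\|_F\le2\eta\sqrt z$. So the first term is at most $2\eta\sqrt z\,\|M\|_F$.

Each block $\Pt_u\Qt_v^T$ of $Z$ has rank at most $z$ and spectral norm at most $1/s$. The entries of $H$ sum to $s^2$, so
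\[
\sum_{i,j}W_{ij}Z_{ij}^2=\sum_{u,v}H(u+a,v)\,\|\Pt_u\Qt_v^T\|_F^2\le z .
\]
By Cauchy--Schwarz with weights $W_{ij}$, the second term of \eqref{eq:split} is at most $\sqrt{z\Phi}$.

For the third term, take unit vectors $\alpha,\beta\in\R^n$. Split them into parts $\alpha_u$ and $\beta_v$ according to $f$ and $g$. Then
\begin{align*}
\alpha^T\big((W-\Ones)\circ Z\big)\beta&=\sum_{u,v}\big(H(u+a,v)-1\big)\,\langle\Pt_u^T\alpha_u,\Qt_v^T\beta_v\rangle\\
&\le\|H-\Ones\|\Big(\sum_u\|\Pt_u^T\alpha_u\|_2^2\Big)^{1/2}\Big(\sum_v\|\Qt_v^T\beta_v\|_2^2\Big)^{1/2}\le\frac{\|H-\Ones\|}{s}.
\end{align*}
So $\|(W-\Ones)\circ Z\|\le\ell\sqrt{2t/s}$. By \eqref{eq:nuclear}, the third term has absolute value at most $2\ell\sqrt{\Lambda z\Delta}$. The three bounds add up to \eqref{eq:claim}.

\emph{Case 3: $s=x$.} Let $P_{X_k}$ and $Q_{Y_k}$ consist of the rows indexed by $X_k$ and $Y_k$. Then $\sum_k\|P_{X_k}\|_F^2\le dz$. The rows of $Q$ have squared length at most $1/x$, so $\sum_k\|Q_{Y_k}\|_F^2\le my/x$. Since $R_k-L_k$ is supported on $X_k\times Y_k$, \eqref{eq:local} and Cauchy--Schwarz give
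\begin{align*}
\langle M,PQ^T\rangle&\le\Big\|\sum_k\sigma_kL_k\Big\|_F\|PQ^T\|_F+\sum_k\|R_k-L_k\|\,\|P_{X_k}\|_F\|Q_{Y_k}\|_F\\
&\le\sqrt{z\Phi}+\ell\sqrt{2xt}\,\sqrt{dz}\,\sqrt{my/x}\;\le\;\sqrt{z\Phi}+\ell\sqrt{2z\Delta}.
\end{align*}
This completes the proof of \eqref{eq:claim}.

Summing \eqref{eq:claim} over all pairs of levels gives $\lambda_z\le(\ell+2)^2\Psi/\sqrt z$ for every $z$. Since $\sum_{z=1}^n1/z\le\ell+1$,
\[
\|M\|_F\le(\ell+2)^3\Psi=(\ell+2)^3\big(\sqrt\Phi+2\ell\sqrt{\Lambda\Delta}\big)+\tfrac12\|M\|_F,
\]
and the lemma follows.
\end{proof}

The singular vectors of $M$ occur only in this proof. The algorithm does not need to find the maps $f$ and $g$ that suit them, because the sketch contains all pairs.

\subsection{The algorithm}

The function {\sc Thin} in Figure~\ref{fig:thin} halves the set of outer products $\log t$ times. The rate is halved along with it, so that every round obeys the same bounds on time and error.

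\begin{figure}[t]
{\bf function} {\sc Thin}
\begin{algorithmic}[1]
\REQUIRE an $(m,x,y,d,e)$-product $\sum_{k\in K}R_k$ and a power of two $t$ with $2\le t\le y\le x$
\STATE $t':=t$
\WHILE{$t'\ge2$ and $K\ne\emptyset$}
\STATE compute the sketches $\phi_k$, $k\in K$, for rate $t'$ by Lemma~\ref{lem:sketch}
\STATE $\phi:=0$
\FOR{$k\in K$}
\STATE choose $\sigma_k\in\{-1,1\}$ with $\sigma_k\langle\phi,\phi_k\rangle\le0$, and set $\phi:=\phi+\sigma_k\phi_k$
\ENDFOR
\STATE replace $K$ by the smaller of $\{k:\sigma_k=1\}$ and $\{k:\sigma_k=-1\}$
\STATE $t':=t'/2$
\ENDWHILE
\STATE return $t\sum_{k\in K}R_k$
\end{algorithmic}
\caption{Each round balances the sketches greedily and keeps one sign class. Only the outer products that survive all rounds are computed in full.}\label{fig:thin}
\end{figure}

\paragraph{Running time.}
A mask has density at most about $1/t$ on average over its shifts, but for a particular shift it may meet the rectangles far more often. We find a good shift by counting with convolutions, the device used on outer products in~\cite{pagh,kutzkov}.

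\begin{lemma}\label{lem:sketch}
For an $(m,x,y,d,e)$-product with $K\ne\emptyset$ and rate $t$, one can choose the shifts and list the nonzero coordinates of all $\phi_k$ in time $O^*(mxy/t)$. For these shifts, $\sum_k\|\phi_k\|^2=O^*(tmxy)$.
\end{lemma}
\begin{proof}
Note that $x\le xy/t$. The matrices $L_k$ can be written down within the time bound, and their norms are bounded by \eqref{eq:local}. It remains to treat one mask, given by $s,f,g$.

For $v\in G_s$, let $\nu(v)$ count the triples $(k,i,j)$ with $k\in K$, $i\in X_k$, $j\in Y_k$ and $f(i)+g(j)=v$. The contribution of one $k$ is the convolution of the histograms of $f$ on $X_k$ and of $g$ on $Y_k$. Since $s<x$, the Walsh--Hadamard transform gives $\nu$ in time $O^*(mx)$. For the shift $a$,
\[
\sum_{k\in K}\ \sum_{(i,j)\in X_k\times Y_k}W_{ij}=\sum_vH_{s,t}(a,v)\,\nu(v).
\]
One more convolution evaluates this sum for all $a$. Its average over $a$ is $\sum_v\nu(v)\le mxy$, and we choose a minimizer. The mask then contributes at most $mxy$ to $\sum_k\|\phi_k\|^2$. Its nonzero entries are at least $t$, so it contributes at most $mxy/t$ nonzero coordinates in total.

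To list them for a given $k$, put the elements of $X_k$ into buckets according to $f$. For each $j\in Y_k$ and each distinct $\gamma$ in the list $\Gamma$ of Lemma~\ref{lem:expander}, report the bucket $g(j)+a+\gamma$. Apart from the reported coordinates, this takes time $O^*(x+ys/t)=O^*(xy/t)$.
\end{proof}

\paragraph{Correctness.}
We now combine the rounds, and state the result in terms of a free accuracy parameter.

\begin{lemma}\label{lem:thin}
Given an $(m,x,y,d,e)$-product $C$ and $\theta>0$, one can deterministically compute, in time $O^*(m(x+y)+mxy/\theta)$, a nonnegative matrix $\Ch$ that vanishes wherever $C$ does and satisfies
\[
\|C-\Ch\|_F^2\le\theta\,m\,(xy+dy+ex).
\]
\end{lemma}
\begin{proof}
Write $D=xy+dy+ex$, which is invariant under transposition. Run {\sc Thin} with a parameter $t$ to be chosen, and number the rounds $h=0,1,\dots$. At the start of round $h$ the surviving indices form an $(m/2^h,x,y,d,e)$-product, and the rate is $t/2^h$. If $\phi$ is kept in a balanced search tree, the round takes time $O^*(mxy/t)$ by Lemma~\ref{lem:sketch}. At most $m/t$ indices survive to the end, so the last line obeys the same bound.

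The greedy choice of signs ensures $\Phi\le\sum_k\|\phi_k\|^2$. By Lemmas~\ref{lem:key} and~\ref{lem:sketch}, the signed sum $M$ of round $h$ has $\|M\|_F^2=O^*(4^{-h}tmD)$. Consider the matrix $2^h\sum_{k\in K}R_k$ at the start of round $h$. It equals $C$ initially and equals the output at the end. Round $h$ changes it by $\pm2^hM$. There are at most $\ell$ rounds, so $\|C-\Ch\|_F^2\le\kappa\,tmD$ for an explicit $\kappa=O^*(1)$ depending only on $n$.

If $\min(y,\theta/\kappa)\ge2$, let $t$ be the largest power of two not exceeding this minimum. Otherwise compute $C$ exactly in time $\Ot(mxy)$. In both cases the stated bounds hold.
\end{proof}

\subsection{Analysis of the approximation guarantee}

An arbitrary nonnegative product splits into polylogarithmically many products of the kind just treated. This gives our main result.

\begin{theorem}\label{thm:main}
Let $A,B$ be nonnegative $n\times n$ matrices with $N$ nonzero entries in total. Let $C=AB$, and let $r$ and $c$ be the vectors of row sums and column sums of $C$. For every $b\ge1$, a deterministic algorithm running in time $(N+nb)\cdot2^{O((\log\log n)^3)}$ returns a nonnegative matrix $\Ch$ such that
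\begin{enumerate}
\item $\displaystyle\|C-\Ch\|_F^2\le\frac{\|r\|_2^2+\|c\|_2^2}{2b}\le\frac nb\,\|C\|^2$;
\item $\displaystyle\sum_{(i,j)\in T}|C_{ij}-\Ch_{ij}|\le\sqrt{q/b}\;\|C\|_{E1}$ for every $q\ge1$ and every set $T$ with at most $q$ entries in each row and each column.
\end{enumerate}
\end{theorem}
\begin{proof}
The second inequality in claim 1 holds because $r=C\mathbf 1$ and $c=C^T\mathbf 1$. We may assume $C\ne0$. We may also assume $b\le n^2$, since otherwise there is time to multiply exactly.

\emph{Removing tiny entries.} Discard the indices with $R_k=0$. Scale each row of $B$ so that its largest entry is 1, and scale the corresponding column of $A$ inversely. Then scale $A$ so that its largest entry is 1, which is allowed because both claims are homogeneous. Now $C$ has an entry of weight at least 1, so each claim permits an error of at least $1/n$. Set all entries of $A$ and $B$ below $n^{-5}$ to zero. This changes $C$ by at most $n^{-2}$ in the entrywise 1-norm, which is less than half of the permitted error, and it does not increase the right-hand sides. It thus suffices to prove the claims for the new matrices up to factors $\ell^{O(1)}$. Such factors are removed by multiplying $b$ by $\ell^{O(1)}$ in what follows.

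\emph{Splitting the product.} Compute $r=A(B\mathbf 1)$ and $c=B^T(A^T\mathbf 1)$. Their nonzero entries lie in $[n^{-10},n^2]$. For powers of two $\bar r,\bar c,\alpha,\beta,x,y$, where the first four may have negative exponents, define a \emph{piece} as follows. Let
\[
I=\{i:\bar r/2<r_i\le\bar r\},\qquad J=\{j:\bar c/2<c_j\le\bar c\}.
\]
Keep the entries of $A$ that lie in the rows $I$ and have weight in $(\alpha/2,\alpha]$. Keep the entries of $B$ that lie in the columns $J$ and have weight in $(\beta/2,\beta]$. Then keep the indices $k$ for which the remaining supports satisfy $x/2<|X_k|\le x$ and $y/2<|Y_k|\le y$. There are $O(\ell^6)$ nonempty pieces. They can be formed in time $\Ot(N+n)$, and their products sum to $C$.

\emph{One piece.} Let $C'$ be the product of a piece with $m\le n$ indices. Put $w=\alpha\beta$ and $S=\|C'\|_{E1}$. Then $C'/w$ is an $(m,x,y,d,e)$-product, where we take $d$ and $e$ as small as possible. Every nonzero term $A_{ik}B_{kj}$ of the piece exceeds $w/4$. Considering the total weight, the row sums and the column sums of $C'$, we obtain
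\[
wmxy\le16S\le16n\bar r,\qquad wdy\le8\bar r,\qquad wex\le8\bar c .
\]
Apply Lemma~\ref{lem:thin} with $\theta=mxy/(nb)$. Since $m(x+y)\le2N$, this takes time $O^*(N+nb)$. After scaling back by $w$, the error matrix $E$ is supported on $I\times J$ and satisfies
\[
\|E\|_F^2\le\frac{wmxy}{nb}\big(wmxy+m\,wdy+m\,wex\big)\le\frac{384\,S\,(\bar r+\bar c)}{b}.
\]
For claim 1, observe that
\[
S(\bar r+\bar c)\le2\sum_{i,j}C_{ij}(r_i+c_j)=2\big(\|r\|_2^2+\|c\|_2^2\big).
\]
For claim 2, the set $T$ has at most $q\min(|I|,|J|)$ entries in $I\times J$. Moreover,
\[
\min(|I|,|J|)(\bar r+\bar c)\le|I|\bar r+|J|\bar c\le4\|C\|_{E1}.
\]
By Cauchy--Schwarz and $S\le\|C\|_{E1}$, we get $\sum_{(i,j)\in T}|E_{ij}|=O(\sqrt{q/b}\,\|C\|_{E1})$. Adding the approximations of all pieces proves both claims up to a factor $O(\ell^6)$ in the error, as required.
\end{proof}

Taking $b=n/\varepsilon^2$ and $q=n$ gives the statement announced in the introduction.

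\begin{corollary}\label{cor:relative}
For nonnegative $n\times n$ matrices $A,B$ and $0<\varepsilon\le1$, one can deterministically compute in time $O^*(n^2/\varepsilon^2)$ a nonnegative $\Ch$ with $\|AB-\Ch\|_{E1}\le\varepsilon\|AB\|_{E1}$ and $\|AB-\Ch\|_F\le\varepsilon\|AB\|$.
\end{corollary}

The second bound implies relative error $\varepsilon$ in both the Frobenius and the spectral norm. For matrices with arbitrary signs, splitting each factor into its positive and negative part gives the same error bounds with $|A|\,|B|$ in place of $AB$ on the right-hand sides.

\paragraph{Longer products.}
The method of Cohen and Lewis also applies to products of several matrices, and so does ours.

\begin{corollary}
For nonnegative $n\times n$ matrices $A_1,\dots,A_h$ and $0<\varepsilon\le1$, the product $A_1\cdots A_h$ can be deterministically approximated to relative error $\varepsilon$ in the entrywise 1-norm in time $O^*(h^3n^2/\varepsilon^2)$.
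\end{corollary}
\begin{proof}
Let $C_p=A_1\cdots A_p$ and $D_p=\operatorname{diag}(A_{p+1}\cdots A_h\mathbf 1)$, so that $D_h=\Id$. Then $S=\|C_pD_p\|_{E1}$ does not depend on $p$, and $\|EA_pD_p\|_{E1}\le\|ED_{p-1}\|_{E1}$ for every matrix $E$. Put $\Ch_1=A_1$. For $p\ge2$, apply Corollary~\ref{cor:relative} to $\Ch_{p-1}$ and $A_pD_p$ with error $\varepsilon'=\varepsilon/(2h)$. Set to zero the columns of the result where $D_p$ vanishes, which cannot increase the error, and write it as $\Ch_pD_p$ with $\Ch_p\ge0$. The errors $\xi_p=\|(C_p-\Ch_p)D_p\|_{E1}$ satisfy $\xi_p\le\xi_{p-1}+\varepsilon'(S+\xi_{p-1})$. Hence $\xi_h\le((1+\varepsilon')^h-1)S\le\varepsilon S$.
\end{proof}

In particular, for any Markov chain on $n$ states, the joint distribution of the initial state and the state after $h$ steps can be approximated to 1-norm error $\varepsilon$ within this time.

\paragraph{Counting short cycles.}
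The global clustering coefficient of a graph is the fraction of its paths of length two that are closed by an edge. It is usually estimated by sampling such paths~\cite{wedge}.

\begin{corollary}
Let a simple graph have $n$ vertices, none of them isolated, and $\mu$ edges. For $0<\varepsilon\le1$ one can deterministically approximate
\begin{enumerate}
\item its number of 4-cycles within a factor $1\pm\varepsilon$ in time $O^*(n^2/\varepsilon^2)$;
\item its global clustering coefficient within an additive error $\varepsilon$ in time $O^*(\mu/\varepsilon^2)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $A$ be the adjacency matrix, $C=A^2$ and $S=\|C\|_{E1}=\sum_v\deg(v)^2$.

If there are $F$ 4-cycles, then $\|C\|_F^2=8F+2S-2\mu$. If $S\le4n^2$, compute $C$ exactly by listing all walks of length two. Otherwise $\|C\|_F^2\ge S^2/n^2\ge4S$, so $8F\ge\|C\|_F^2/2$. Corollary~\ref{cor:relative} gives $\|C\|_F^2$, and hence $F$, with relative error $O(\varepsilon)$.

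For the second claim, delete the components that consist of one edge. The number of paths of length two is then $\Theta(S)$. It thus suffices to count triangles within $\varepsilon S\ell^{O(1)}$ and rescale $\varepsilon$. Group the vertices into $O(\ell)$ classes such that the degrees in class $I$ lie in $(D_I/2,D_I]$ for a power of two $D_I$. For each triple of classes we count the triples in $I\times K\times J$ that form a triangle. This count is symmetric in the classes, so assume $D_I\ge D_K,D_J$. It is the sum of at most $|I|D_I$ entries of $A_{I,K}A_{K,J}$, which is a $(|K|,D_K,D_K,D_I,D_I)$-product. Lemma~\ref{lem:thin} with $\theta=\varepsilon^2D_K$ takes time $O^*(|K|D_K/\varepsilon^2)=O^*(\mu/\varepsilon^2)$. By Cauchy--Schwarz, the squared error of the count is at most
\[
|I|D_I\cdot3\varepsilon^2|K|D_K^2D_I\le48\,\varepsilon^2S^2.\qedhere
\]
\end{proof}

\subsection{Comparison to previous work}

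With $b$ samples per row, the algorithm of Cohen and Lewis~\cite{cohen_lewis} runs in time $\Ot(N+nb)$ and has expected squared Frobenius error at most $\|r\|_2^2/b$. Theorem~\ref{thm:main} gives the average of this bound and the one for the transposed product. The two agree for symmetric and for doubly stochastic products. Sampling also gives concentration for each single entry, which Theorem~\ref{thm:main} does not.

Kutzkov~\cite{kutzkov} obtains Frobenius error $\|C\|_{E1}/\sqrt b$ in time $\Ot(n^2+nb)$, using one pass and space $O(n+b)$. Our error bound is never larger. For doubly stochastic matrices it is $\sqrt{n/b}$ instead of $n/\sqrt b$, so a given accuracy is reached with a parameter $b$ that is $n$ times smaller.

Deterministic low-rank sketches~\cite{liberty,mroueh} have spectral error $O(\|A\|_F\|B\|_F/k)$ in time $O(n^2k)$. In the doubly stochastic example of Section~3.1, $\|A\|_F\|B\|_F=n/\sqrt{xy}$, while $\|C\|_F$ may be constant. Derandomized squaring~\cite{rozenman_vadhan} and deterministic spectral sparsification~\cite{li_vaughn} also give spectral guarantees. These do not control the entrywise error: the normalized adjacency matrices of a sparse expander and of the complete graph are spectrally close, but they put almost all their weight on different entries.

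\section{An algorithm for individual entries}

We now bound the largest error in any entry. Like Kutzkov~\cite{kutzkov}, we cut every outer product down to $O(b)$ entries. He decides what to keep by looking at one outer product at a time. We look at all outer products of the same shape together, and repeatedly remove a row or column of smallest degree, as in the smallest-last ordering of a graph~\cite{matula_beck}. The next lemma shows that such a degree is always small.

Say that a nonempty rectangle $X\times Y$ has \emph{shape} $(x,y)$, for powers of two $x$ and $y$, if $x/2<|X|\le x$ and $y/2<|Y|\le y$. For an integer $b\ge1$, put
\[
\psi_b(C)=\min\big(\|C\|,\ \|C\|_{E^b2}\big).
\]
If $0\le C'\le C$ entrywise, then $\psi_b(C')\le\psi_b(C)$.

\begin{lemma}\label{lem:core}
Let $C'$ be a sum of $m\ge1$ matrices. Suppose that each is supported on a rectangle of shape $(x,y)$, where $xy\ge32b$, and has entries in $[1/4,1]$ on that rectangle. Suppose also that every row and every column that meets one of the rectangles meets at least $\tau\ge1$ of them. Then $\tau\le\sqrt{32/b}\;\psi_b(C')$.
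\end{lemma}
\begin{proof}
The matrix $C'$ has at most $mx/\tau$ nonzero rows and at most $my/\tau$ nonzero columns. Its total weight is at least $mxy/16$. Each entry is at most $m$, so weight at least $mxy/16-mb\ge mxy/32$ remains after the $b$ heaviest entries are removed. Apply Cauchy--Schwarz to the remaining entries to bound $\|C'\|_{E^b2}$. To bound $\|C'\|$, multiply $C'$ by the indicator vectors of its nonzero rows and columns. Both norms are at least
\[
\frac{mxy/32}{\sqrt{(mx/\tau)(my/\tau)}}=\frac{\tau\sqrt{xy}}{32}\ge\tau\sqrt{b/32}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:entries}
Let $A,B$ be nonnegative $n\times n$ matrices with $N$ nonzero entries in total, any two of which differ by a factor of at most $n^{O(1)}$. Let $C=AB$. For every integer $b\ge1$, a deterministic algorithm running in time $\Ot(N+nb)$ returns $\Ch$ such that, for all $i$ and $j$,
\[
0\le C_{ij}-\Ch_{ij}\le\frac{\min\big(\|C\|,\ \|C\|_{E^b2}\big)}{\sqrt b}.
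\]
\end{theorem}
\begin{proof}
Since $\psi_b$ does not increase with $b$, a factor $\ell^{O(1)}$ in the error can be removed by increasing $b$. Group the entries of $A$ and $B$ by magnitude. This writes $C$ as a sum of $O(\ell^2)$ products, each at most $C$ entrywise. After scaling, it therefore suffices to treat matrices whose nonzero entries lie in $(1/2,1]$.

Start with the rectangles $X_k\times Y_k$. The algorithm has one phase for each shape $(x,y)$ with $xy\ge32b$, in order of nonincreasing $xy$. During the phase, call a rectangle \emph{active} if its current shape is $(x,y)$. While there are active rectangles, take a row or column that meets the smallest positive number of them, and delete it from all active rectangles. A rectangle whose shape changes moves to a shape with smaller $xy$ or becomes empty. Hence no rectangle becomes active in the middle of a phase, and after the last phase every rectangle has fewer than $32b$ entries. The output is the sum of the $R_k$ restricted to these final rectangles.

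With a priority queue, a phase takes time $\Ot(N+n)$, since each incidence between an active rectangle and a row or column is removed once. Computing the output takes time $\Ot(nb)$.

Clearly $\Ch\le C$. Within one phase, the entry $(i,j)$ loses weight only when the first of row $i$ and column $j$ is deleted, because afterwards no active rectangle contains it. The loss is at most the number $\tau$ of active rectangles that meet the deleted row or column. Lemma~\ref{lem:core}, applied to the active rectangles at that moment, gives $\tau\le\sqrt{32/b}\,\psi_b(C)$. There are $O(\ell^2)$ phases, and the theorem follows.
\end{proof}

\subsection{Zipfian distributions}

Suppose that the $p$th largest entry of $C$ has weight $\Theta(w\,p^{-\zeta})$ for some $w>0$ and a constant $\zeta>1/2$. Then $\|C\|_{E^b2}/\sqrt b=O(w\,b^{-\zeta})$. With $b=\Theta(k\,\varepsilon^{-1/\zeta})$, Theorem~\ref{thm:entries} estimates every entry within $\varepsilon$ times the weight of the $k$th largest entry, in time $\Ot(N+nk\,\varepsilon^{-1/\zeta})$. The corresponding analysis in~\cite{kutzkov} requires $\zeta>1$.

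\subsection{Comparison to previous work}

The bound $\|C\|_{E^b2}/\sqrt b$ in time $\Ot(N+nb)$ is what Pagh's algorithm~\cite{pagh} achieves with high probability. Bringmann, Fischer and Nakos~\cite{bfn} recently obtained it faster, using randomization and fast matrix multiplication. Both algorithms allow negative entries, whereas Lemma~\ref{lem:core} depends on the absence of cancellation. On the other hand, the bound $\|C\|/\sqrt b$ can be polynomially smaller than theirs. For doubly stochastic matrices it is always $1/\sqrt b$, however many heavy entries the product has.

\end{document}
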